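# When Do Covariates Help? Statistical and Computational Thresholds for Coupled Sparse Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many entries are needed to complete a sparse low-rank tensor that shares factors with other noisy, partially observed arrays. The coupling pattern and the ranks are fixed but arbitrary. The dimensions, sparsity levels and signal strengths may grow at unrelated rates. The answer is given by one explicit monotone map with a coordinate for each mode. Its greatest fixed point identifies the arrays that any estimator can complete. Its least fixed point identifies those that we complete in polynomial time, and intermediate fixed points correspond to time $n^{O(D)}$. For every $D$, our algorithm is matched, up to logarithmic factors in the sample sizes, by a lower bound for polynomial estimators of degree $D\log^2 n$. One consequence is that a sparse covariate matrix that is intractable on its own can make an otherwise impossible completion problem easy.

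## 1 Introduction

A partially observed tensor often comes with related data. A user × ad × device tensor of click rates, for example, may come with a matrix of ad features and a matrix of user features. These arrays have very different dimensions, their factors may be sparse, and all of them are noisy.

Ibriga and Sun (2021) model this situation by a sparse tensor that shares latent factors with a covariate matrix, and ask how far the covariates lower the required reveal probability. Their sufficient condition tends to zero as the covariate signal grows, but it presupposes an accurate initial estimate of every factor. Finding that estimate is the main obstacle in tensor completion. A dense $n\times n\times n$ tensor of fixed rank has $O(n)$ parameters, while known polynomial-time methods need about $n^{3/2}$ noisy entries.

We answer their question without an initial estimate, for every coupling pattern and every computational budget. Let mode $j$ have dimension $n_j$ and sparsity $d_j$, and let array $e$ have effective sample size $N_e$. Consider the recursion

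$$
w_j\ \leftarrow\ 1\vee\max_{e\ni j}\ N_e\prod_{i\in e}\min\Big\{1,\ \sqrt{\frac{w_i}{n_i}}\vee\frac{w_i}{d_i}\Big\}.
$$

Up to logarithmic factors, an array with $N_e\ge1$ can be completed when the recursion ends with $w_j\ge d_j$ on all its modes. Starting from above gives the statistical threshold. Starting from below gives the polynomial-time threshold, which we prove optimal among low-degree estimators.

The recursion shows three effects of covariates.

- In the balanced model of Ibriga and Sun, their benefit is all or nothing. It switches on at one signal strength, and stronger covariates do not lower the threshold further.
- With few covariates per mode, the benefit is gradual and has a closed form.
- With sparse factors, information can pass from the tensor to the covariates and back. Two arrays can then be easy together although neither is tractable alone.

### 1.1 Related work and paper organization

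**Completion with side information:** Acar, Kolda and Dunlavy (2011) developed algorithms for coupled factorization. Yu and Xi (2022) complete a tensor from $n^{1+\epsilon}$ entries, given for each mode a vector with constant correlation with every factor. Li and Ng (2026) obtain nearly linear sample size from an accurate subspace on one mode. For fully observed dense rank-one models, Montanari and Richard (2014) study side information, and Tabanelli et al. (2025) find sharp message passing thresholds for a coupled matrix and tensor of proportional dimensions. Our map is a coarse analogue of their state evolution. To our knowledge, no earlier result gives matching bounds for general coupled sparse arrays.

**Trade-offs between samples and time:** For a single tensor, see Barak and Moitra (2016) and Xia, Yuan and Zhang (2021). Subexponential trade-offs are known for random constraints and tensor PCA (Raghavendra, Rao and Schramm, 2017; Wein, El Alaoui and Moore, 2019; Hastings, 2020; Mao, 2026), and for a single sparse spike (Ding et al., 2024; Choo and d'Orsi, 2021). We borrow the Kikuchi-type operator, rounding by a reduced density matrix, and enumeration of small supports from these works. We estimate the operator by the robust mean of Catoni (2012) and Minsker (2018). This lets one variance calculation cover all orders, unequal dimensions and missing entries.

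**Lower bounds:** Low-degree estimation was introduced by Schramm and Wein (2022). Our dual certificate adapts that of Sohn and Wein (2025); see Fu and Sohn (2026) for tensors. Overlap quantiles at probability $e^{-D}$, which resemble the factors in our recursion, appear in Bandeira et al. (2022) and Tsirkas, Wang and Zadik (2026). Our new step is a count that remains valid at every degree, and so also yields the statistical lower bound.

**Paper organization:** Section 2 fixes notation. Section 3 gives the model and the algorithm. Section 4 states the results, first for one covariate matrix and then in general. All proofs are in the supplement.

## 2 Notation and Preliminaries

For an array $\mathcal A$, the product $\mathcal A\times_jX^\top$ contracts mode $j$ with the columns of $X$, and $\mathcal M_j(\mathcal A)$ is the mode-$j$ unfolding. We write $\|\cdot\|$ for the spectral norm, $\sigma_r$ for the $r$th singular value, and $\vee$ for the maximum. Operations and inequalities on vectors are coordinatewise.

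The numbers of modes and arrays are fixed, as are the constants $R,\mu,\kappa$ below. Constants $c,C$ and those in $O(\cdot)$ depend only on these. With $k$ the largest order of an array, put

$$
n=\max_jn_j,\qquad \ell=\log n,\qquad L=\ell^{5k+10}.
$$

We take $n$ sufficiently large. Running time is measured in real arithmetic, with eigendecompositions at polynomial cost.

## 3 Methodology

### 3.1 Model

Each mode $j\in[m]$ carries an unknown matrix $U_j\in\mathbb R^{n_j\times r_j}$ with orthonormal columns. Each array $e$ has a nonempty set of modes, also written $e$, and a signal

$$
\mathcal T_e=\mathcal G_e\times_{j\in e}U_j
$$

with unknown core $\mathcal G_e$. Each cell of array $e$ is sampled an independent Poisson$(p_e)$ number of times, where $0<p_e\le1$. Each sample returns an independent response. Its law may depend on the cell, and its mean is that entry of $\mathcal T_e$. We wish to estimate one target array $e^*$.

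**Assumption 1** (Structure). For constants $R$, $\mu\ge2$ and $\kappa\ge2^k$:

1. $r_j\le R$, and $U_j$ has at most $d_j\le n_j$ nonzero rows, each of norm at most $\mu/\sqrt{d_j}$.
2. $\|\mathcal T_e\|_F\le\lambda_e$, and $\sigma_{r_j}(\mathcal M_j(\mathcal T_e))\ge\lambda_e/\kappa$ for all $j\in e$.

At fixed rank and bounded weight ratios, this includes the sparse incoherent CP model of Ibriga and Sun. Take $U_j$ to be an orthonormal basis for the factors of mode $j$.

**Assumption 2** (Noise). Every response $Y$ from array $e$ has $\mathbb EY^2\le\tau_e^2$, and $\lambda_e^2\le\tau_e^2\prod_{j\in e}d_j$.

The second inequality costs no generality, because every entry of $\mathcal T_e$ is at most $\tau_e$ in absolute value. The *effective sample size* is

$$
N_e=p_e\lambda_e^2/\tau_e^2\ \le\ p_e\prod_{j\in e}d_j .
$$

When the noise is comparable to the nonzero entries, this is roughly the number of samples that land on the support. The estimator knows $r_j,d_j,p_e,\lambda_e,\tau_e,\mu$ and $\kappa$.

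### 3.2 The level map

For a vector of *levels* $w\in[1,\infty)^m$ and a multiplier $t>0$, define

$$
f_j(x)=\min\Big\{1,\sqrt{\tfrac{x}{n_j}}\vee\tfrac{x}{d_j}\Big\},\qquad
P_e(w)=N_e\prod_{j\in e}f_j(w_j),\qquad
\Gamma^t_j(w)=1\vee\max_{e\ni j}tP_e(w).
$$

Informally, $w_j$ is the evidence available about mode $j$, and $f_j(w_j)$ is the squared correlation that this evidence buys. Array $e$ returns evidence $P_e(w)$ to each of its modes. Note that $f_j(ax)\le af_j(x)$ for $a\ge1$.

Fix a budget $D\ge1$. Iterating $D\vee\Gamma^t$ from $D\mathbf 1$ gives an increasing sequence with limit $u^D(t)$. Iterating $\Gamma^t$ from $u^D(t)$ gives a decreasing sequence with limit $w^D(t)$. By monotonicity and continuity, $w^D(t)$ is a fixed point of $\Gamma^t$, and

$$
D\vee\Gamma^t(w)\le w\ \Longrightarrow\ u^D(t)\le w,\tag{1}
$$

$$
w\le\Gamma^t(w)\ \text{ and }\ w\le u^D(t)\ \Longrightarrow\ w\le w^D(t).\tag{2}
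$$

Thus $w^1(t)$ is the least fixed point. Once $D\ge\max_etN_e$, the vector $w^D(t)$ is the greatest fixed point, which we call $w^\infty(t)$. For $D=\infty$, (2) holds without its second hypothesis.

**Definition.** The target is *$(D,t)$-reachable* if $tN_{e^*}\ge1$ and $w_j^D(t)\ge d_j$ for all $j\in e^*$.

### 3.3 Algorithm

A *probe of level $x$* for mode $j$ is a matrix $X$ with $n_j$ rows and $O(1)$ columns such that

$$
\|X\|\le1,\qquad \sigma_{r_j}(U_j^\top X)^2\ge f_j(x)/\ell^5 .
$$

We use two routines, constructed in Lemmas 1 and 2. Contract doubles the level of one mode in polynomial time. Search creates a probe of level $h$ in time $n^{O(h)}$.

**Algorithm 1.** Split the samples of each array at random into $B=\lceil\ell^3\rceil$ batches. Every operation uses fresh batches.

1. *Ascent.* Set $w=D\mathbf 1$. While $P_e(w)\ge Lw_j$ for some $j\in e$, use Search with $h=D$ on the modes of $e$ that have no probe. Then use Contract on $(e,j)$ and double $w_j$.
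2. *Descent.* Reset $w=w^D(1/L)$. Visit the arrays with $P_e(w)\ge L$ in decreasing order of $P_e(w)$. Use Search with $h=P_e(w)/L$ on the modes $j\in e$ that still lack a probe of level $w_j$.
3. *Completion.* For each $j\in e^*$, use Contract on an array $e\ni j$ maximizing $P_e(w)$, obtaining $\widehat U_j$. Project a fresh batch of the target onto these subspaces.
4. *Validation.* Search needs a few small calibration matrices. Run Steps 1–3 for each of polynomially many choices of them, and select one output on held-out batches.

## 4 Theoretical Analysis

An estimator *completes* the target if, uniformly under Assumptions 1 and 2,

$$
\|\widehat{\mathcal T}-\mathcal T_{e^*}\|_F^2\le\lambda_{e^*}^2/\ell\quad\text{with probability }1-O(1/\ell).
$$

An estimator has *degree $\Delta$* if each of its entries is a polynomial of degree at most $\Delta$ in the responses. The coefficients may depend arbitrarily on the sampled locations. Degree $\infty$ means any estimator.

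The target is *hard at degree $\Delta$* if there is a prior on rank-one instances with responses $\pm\tau_e$, satisfying the assumptions with probability $1-o(1)$, under which every estimator of degree $\Delta$ has

$$
\mathbb E\|\widehat{\mathcal T}-\mathcal T_{e^*}\|_F^2\ge(1-o(1))\,\mathbb E\|\mathcal T_{e^*}\|_F^2 .
$$

Such estimators do asymptotically no better than zero.

### 4.1 Case 1: One tensor and one covariate matrix

Let the target be a tensor on modes $\{1,2,3\}$, coupled to a matrix on modes $\{1,4\}$. Their effective sample sizes are $N_T$ and $N_M$. All modes have dimension $n$ and sparsity $d\ge2$. For $1\le D\le d$, put

$$
A_2=\min\{n,\ d^2/D\},\qquad A_3=\min\{n^{3/2}/\sqrt D,\ d^3/D^2\}.
$$

**Theorem 1.**

- If $N_T>LA_3$ or $\min(N_T,N_M)>LA_2$, the tensor can be completed in time $n^{O(D)}$.
- If $N_T<A_3/L$ and $\min(N_T,N_M)<A_2/L$, it is hard at degree $D\ell^2$.
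- If $N_T<d/L$, it is hard for all estimators, whatever the value of $N_M$.

Up to logarithmic factors, the critical values of $N_T$ are as follows.

| Budget | Weak covariates, $N_M\ll A_2$ | Strong covariates, $N_M\gg A_2$ |
|---|---|---|
| $D=1$ | $\min(n^{3/2},d^3)$ | $\min(n,d^2)$ |
| $1\le D\le d$ | $A_3$ | $A_2$ |
| unlimited | $d$ | $d$ |

In this model the covariates change only the computational threshold. Since $N_T\le p_Td^3$, no covariate strength permits completion with $p_T<d^{-2}/L$. In particular, the reveal probability near $n^{-5/2}$ suggested by Ibriga and Sun for dense factors cannot be attained from the data alone.

### 4.2 Case 2: Arbitrary coupled arrays

**Theorem 2.** Consider any family of coupled arrays and any $D\in[1,\infty]$.

**(a)** If the target is $(D,1/L)$-reachable, Algorithm 1 completes it in time $n^{O(D)}$. For $D=\infty$, run the algorithm with budget $n^k$.

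**(b)** If the target is not $(D,L)$-reachable, it is hard at degree $D\ell^2$.

For $D=\infty$ this is an unconditional characterization of the statistical threshold. For finite $D$, part (b) concerns polynomial estimators. It is evidence for a running-time lower bound and does not prove one.

The next consequence treats a tensor of any order with a covariate vector on each mode. Represent the vector on mode $j$ by a one-mode array with effective sample size $N_j\ne d_j$. A matrix with boundedly many columns gives the same $P_e$ up to a constant. Set $q_j=N_j/n_j$ if $N_j<d_j$, and $q_j=1$ otherwise. Let $d^\circ=\max\{d_j:N_j<d_j\}$.

**Corollary 1.** Suppose $d^\circ\ge2$ and $D\le d^\circ$, and put

$$
N^*=\max_{D\le h\le d^\circ}\ \frac{h}{\prod_j\big(q_j\vee f_j(h)\big)} .
$$

The tensor is $(D,1)$-reachable if $N_T>N^*$, and is not if $N_T<N^*$.

For a dense $n\times n\times n$ tensor with a single covariate of quality $q\in(n^{-1/2},1)$, this gives $N^*=n/q$ for every $D\le nq^2$. Extra computation has no effect until the budget exceeds $nq^2$.

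**Remark 1** (Two-way transfer). Let $\xi\to\infty$. Take a dense tensor of size $\xi^{10}\times\xi^2\times\xi^2$ with $N_T=\xi^8$. Couple its first mode to a matrix with $n_4=\xi^{14}$, $d_4=\xi^7$ and $N_M=\xi^{11}$.

Alone, the tensor is hard for all estimators, since $N_T\ll d_1$. Alone, the matrix is hard at every polylogarithmic degree, since $P_M(\mathbf 1)=\xi^{-1}$.

Together, both are completed in polynomial time. Since $P_T(\mathbf 1)=\xi$, the tensor raises its three levels to $\xi^6$, where $f_1=\xi^{-2}$. Then $P_M\ge\xi^2w_4$ until $w_4$ reaches $d_4$. The matrix then raises $w_1$ above $d_1$.

This effect requires sparsity. A dense covariate matrix with $P_M(\mathbf 1)<1$ has $P_M(w)<\sqrt{w_1w_4}$ everywhere. Taking $w_4=w_1$ in (1) shows that it leaves the least fixed point of the other modes unchanged.

**Remark 2** (Scope). The lower bound is a worst-case statement over the noise and uses binary responses, as in click data. It does not cover noiseless data. Its proof applies unchanged when each cell is revealed once with probability $p_e$.

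The upper bound also applies under that sampling scheme, including fully observed covariates, if the noise is Gaussian with known variance $\varsigma^2$. Thin the revealed cells to produce Poisson counts, which are all at most $M=\lceil\ell\rceil$ with high probability. For independent standard normals $g_1,\dots,g_M$, the variables $Y+\sqrt M\varsigma(g_i-\bar g)$ are independent replicates of variance $M\varsigma^2$. This costs one more logarithmic factor.

---

# Supplementary Material

Section S.1 proves the main results from four lemmas. Section S.2 proves those lemmas, and Section S.3 contains auxiliary results.

## S.1 Proofs of the Main Theorems

### S.1.1 Proof of Theorem 2(a)

Rescale each array so that $\lambda_e=1$. Sum the responses of one batch in each cell and multiply by $B/p_e$. This gives an unbiased estimate of $\mathcal T_e$ whose entries are independent, with variance at most

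$$
\nu=B/N_e .
$$

Different batches are independent. Every linear functional of norm at most one is estimated with variance at most $\nu$. By the Chebyshev and Hoeffding inequalities, its median over $O(\ell)$ batches has error at most $2\sqrt\nu$ with probability $1-n^{-C}$, for any prescribed $C$.

**Lemma 1** (Contract). Suppose $j\in e$ and $P_e(w)\ge Lw_j$. Given probes of level $w_i$ for $i\in e\setminus\{j\}$, one can compute a probe of level $2w_j$ for mode $j$ in polynomial time, with probability $1-O(\ell^{-2})$. If $w_j\ge d_j$, it is an orthonormal matrix $\widehat U_j$ with $\|\widehat U_j\widehat U_j^\top-U_jU_j^\top\|\le1/\ell$.

Call $X\in\mathbb R^{n_i\times r_i}$ *calibrated at level $x$* if $\|X\|\le1$ and all singular values of $U_i^\top X$ lie in $[\sqrt q/2,2\sqrt q]$, where $q=f_i(x)/\ell^5$.

**Lemma 2** (Search). Suppose $\emptyset\ne O\subseteq e$, $w_i=h$ on $O$, and $P_e(w)\ge Lh$. Given probes of level $w_i$ for $i\in e\setminus O$, together with calibrated versions, one can compute a probe of level $h$ for one mode of $O$ in time $n^{O(h)}$, with probability $1-O(\ell^{-2})$. The choice of that mode depends only on the parameters.

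**Step 1: Calibration.** If $X$ has level $x$, then $Q=\sqrt q\,(U_i^\top X)^+$ satisfies $\|Q\|\le1$ and $U_i^\top XQ=\sqrt q\,I$. So $XQ'$ is calibrated for some $Q'$ in a $\sqrt q/4$-net of the unit ball. This net has size $n^{O(1)}$, because $q\ge1/(n\ell^5)$.

Search is called at most $2m$ times, so there are $n^{O(1)}$ sequences of calibration choices. We follow a sequence in which every choice is correct. Each choice depends only on the truth and on earlier steps, so later batches remain fresh.

**Step 2: Ascent and descent.** During the ascent, a mode without a probe has $w_i=D\le w_j$. Thus Lemma 2 applies repeatedly, followed by Lemma 1. There are $O(\ell)$ doublings, since $N_e\le n^k$. At termination, (1) gives $w\ge u^D(1/L)\ge w^*:=w^D(1/L)$. Hence every mode with $w^*_j>D$ has a probe of level $w_j^*$.

During the descent, consider an array with $h=P_e(w^*)/L\ge1$. Each $i\in e$ has $w_i^*\ge h$. If $w_i^*>h$, then $w_i^*=P_{e'}(w^*)/L$ for an array $e'\ni i$ visited earlier. So the modes still lacking a probe have $w_i^*=h\le D$, and Lemma 2 applies. At the end, every mode $i$ of every array with $P_e(w^*)\ge L$ has a probe of level $w_i^*$.

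**Step 3: Completion and validation.** Reachability gives $P_{e^*}(w^*)=N_{e^*}\ge L$. For each $j\in e^*$ there is therefore an array $e\ni j$ with $P_e(w^*)=Lw_j^*$, and $w_j^*\ge d_j$. Lemma 1 supplies $\widehat U_j$.

Let $\widetilde{\mathcal T}$ be a fresh estimate of the target, projected onto these subspaces. The projected noise has expected squared norm at most $R^k\nu$, and here $\nu\le\ell^{-7}$. By Markov's inequality, $\|\widetilde{\mathcal T}-\mathcal T_{e^*}\|_F\le C/\ell$ with probability $1-O(\ell^{-2})$.

Among the $n^{O(1)}$ candidates, discard those of Frobenius norm above $2$. Medians on fresh batches estimate every $\langle\widetilde{\mathcal T},\mathcal T_{e^*}\rangle$ to within $4\sqrt\nu$. Choose the candidate minimizing the resulting estimate of $\|\widetilde{\mathcal T}\|_F^2-2\langle\widetilde{\mathcal T},\mathcal T_{e^*}\rangle$. Its squared error is at most $C/\ell^2+16\sqrt\nu\le1/\ell$.

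In total we use $O(\ell^2)\le B$ batches, and the failure probability is $O(1/\ell)$. ∎

### S.1.2 Proof of Theorem 2(b)

Now write $w^*=w^D(L)$, and put

$$
F=\{j:\ w_j^*\ge d_j\ \text{ or }\ d_j\le\ell\},\qquad \delta=\ell^{3k}/L\le\ell^{-10}.
$$

**Step 1: A barrier at every scale.** For $1\le h\le D$ and $w=h\vee w^*$, we claim that

$$
LP_e(w)\le w_j\qquad(j\in e).\tag{3}
$$

Suppose this fails for some $j\in e$. Let $w'$ equal $w$ on $e$ and $w^*$ elsewhere. Then $\Gamma^L(w')\ge w^*$, and $\Gamma_i^L(w')\ge LP_e(w)>h$ for $i\in e$. So $w'\le\Gamma^L(w')$. For finite $D$, also $w'\le u^D(L)$. By (2), $w'=w^*$, and the failure of (3) contradicts $\Gamma^L(w^*)=w^*$.

Raising $h$ from $D$ to at most $D\ell^2$ multiplies $P_e$ by at most $\ell^{2k}$. Moreover $f_i(w_i)\ge1/\ell$ on $F$. Hence, for every $1\le h\le D\ell^2$, the vector $w=h\vee w^*$ satisfies

$$
N_e\prod_{i\in e\setminus F}f_i(w_i)\le\delta w_j\qquad(j\in e).\tag{4}
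$$

**Step 2: The prior.** For $j\in F$, let $x^{(j)}$ be the indicator of the first $d_j$ coordinates. For $j\notin F$, choose $d_j$ disjoint blocks of size $b_j=\lfloor n_j/d_j\rfloor$. Independently, each block is zero with probability $1/2$. Otherwise it has exactly one nonzero coordinate, with uniform position and uniform value in $\{\pm1\}$. Coordinates outside the blocks are zero.

For a cell $\alpha$ of array $e$, put

$$
x_\alpha=\prod_{j\in e}x^{(j)}_{\alpha_j},\qquad
\eta_e=\frac{\lambda_e}{\tau_e\prod_{j\in e}\sqrt{d_j}}\le1,\qquad
\mathcal T_{e,\alpha}=\tau_e\eta_ex_\alpha .
$$

A response at $\alpha$ is $\tau_ey$, where $y\in\{\pm1\}$ has conditional mean $\eta_ex_\alpha$. Each random mode has at least $d_j/4$ nonzero coordinates, except with probability $e^{-d_j/8}\le n^{-1/8}$. On this event Assumption 1 holds with $\mu=2$ and $\kappa=2^k$.

Suppose first that $e^*\subseteq F$. Since the target is not reachable, either $LN_{e^*}<1$, or $w_j^*<d_j\le\ell$ for some $j\in e^*$. In the latter case (4) with $h=1$ gives $N_{e^*}\le\delta\ell$. So $N_{e^*}=o(1)$ in both cases.

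Multiply the target by an independent uniform sign. Given either sign, its data have chi-squared divergence $e^{N_{e^*}}-1=o(1)$ from unbiased responses. The posterior mean of the sign is then $o(1)$ in mean square, which proves hardness for all estimators.

From now on $e^*\not\subseteq F$.

**Step 3: Bounding correlations.** Fix a target cell $S$ with $\mathbb Ex_S^2>0$. A set $H$ of samples is *rooted* if each of its members is joined to $S$ by a chain in $H$ whose consecutive members meet a common block. Let $\mathcal B(H)$ be the set of blocks met by $H$ or $S$. Write $x^H,y^H,\eta^H$ for products over the samples in $H$, and put $c_H=\mathbb E[x_Sx^H]$ with the sample locations held fixed. Define

$$
Z_h=\mathbb E\sum_{H\text{ rooted},\ |H|=h}2^{|\mathcal B(H)|}c_H^2(\eta^H)^2 ,
$$

where the expectation is over the locations. Since $\mathbb Ex_S=0$, we have $Z_0=0$.

**Lemma 3.** Every square-integrable $g$ of degree $\Delta\le\infty$ satisfies $(\mathbb E\,gx_S)^2\le\mathbb Eg^2\sum_{h\le\Delta}Z_h$.

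**Lemma 4.** For $1\le h\le D\ell^2$, we have $Z_h\le(C\delta)^h\,\mathbb Ex_S^2$.

Together they give $\mathbb E(g-x_S)^2\ge(1-C\delta)\mathbb Ex_S^2$ at degree $D\ell^2$. Rescaling and summing over $S$ proves the theorem. ∎

### S.1.3 Proofs of Theorem 1 and Corollary 1

In Theorem 1 all $f_j$ equal one function $f$, and $A_a=D/f(D)^a$. For $a\ge2$, the ratio $f(x)^a/x$ is nondecreasing on $(0,d]$. In particular $A_a\ge d$.

Let $u=u^D(1/L)$. Suppose $N_e>LA_a$ and $u_j\ge d$ on all modes of $e$ outside a set $J\subseteq e$ of size $a\ge2$. If $x=\min_Ju_j\le d$, then $P_e(u)/L\ge N_ef(x)^a/L>x$, which is impossible. So $u_j\ge d$ on all of $e$.

Apply this to the tensor with $a=3$, or to the matrix and then the tensor with $a=2$. The vector equal to $d$ on the modes so obtained and $1$ elsewhere satisfies the hypotheses of (2). The tensor is therefore reachable.

For the second claim, apply (1) with $t=L$. Use $w=D\mathbf 1$ if $LN_M<A_2$, and $w=(W,D,D,W)$ with large $W$ if $LN_T<A_2$. Either choice gives $w_2^D(L)\le\Gamma_2^L(w)<d$. The third claim follows from $\Gamma_2^L\le1\vee LN_T<d$. Theorem 2 now gives Theorem 1.

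For Corollary 1, take $t=1$. The inequality $N_jf_j(x)\le x$ forces $x\ge d_j$ when $N_j>d_j$. When $N_j<d_j$, it is equivalent to $x\ge N_j^2/n_j$, and $f_j(N_j^2/n_j)=q_j$.

Let $u=u^D(1)$ and $h=D\vee P_T(u)$. Then $h\ge N_T\prod_j(q_j\vee f_j(h))$. If $N_T>N^*$, this forces $h>d^\circ\ge D$. So $u$ is a fixed point of $\Gamma^1$, and the tensor is reachable.

If $N_T<N^*$, take a maximizer $h$. Put $w_j=h\vee N_j^2/n_j$ when $N_j<d_j$, and take $w_j$ large otherwise. Then $P_T(w)<h$ and (1) applies. A mode attaining $d^\circ$ has $w_j^D(1)\le\Gamma_j^1(w)<d^\circ$. ∎

## S.2 Proofs of Lemmas 1–4

### S.2.1 Proof of Lemma 1

Let $W=\mathcal M_j(\mathcal T_e\times_{i\ne j}X_i^\top)$. It has $O(1)$ columns and equals $U_jA$ for some $A$. With $r=r_j$, Assumption 1 gives

$$
s:=\frac{\sigma_r(W)^2}{\nu}\ \ge\ \frac{cN_e}{B\ell^{5k}}\prod_{i\ne j}f_i(w_i)\ \ge\ c\ell^7\frac{w_j}{f_j(w_j)} .
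$$

*Case $f_j(w_j)\le w_j/d_j$.* This includes $w_j\ge d_j$, and gives $s\ge c\ell^7d_j$. Estimate all entries of $W$ by medians to within $2\sqrt\nu$. Set to zero the estimates of absolute value at most $2\sqrt\nu$.

The error is supported on at most $d_j$ rows, so its norm is at most $C\sqrt{d_j\nu}$. By Fact 1, the projector onto the top $r$ left singular vectors is within $C\sqrt{d_j/s}\le1/\ell$ of $U_jU_j^\top$. These vectors form a probe of every level.

*Remaining case.* Here $f_j(w_j)=\sqrt{w_j/n_j}$, so $s\ge c\ell^7\sqrt{w_jn_j}$. Take a one-batch estimate $\widehat W$ and an independent standard Gaussian matrix $G$ with $r$ columns. Output an orthonormal basis $X$ for the column space of $\widehat WG$.

Put $E=(\widehat W-W)G$. By Markov's inequality and Fact 2, with probability $1-O(\ell^{-2})$,

$$
\|E\|\le\ell\sqrt{n_j\nu},\qquad \|U_j^\top E\|\le\ell\sqrt\nu,\qquad \sigma_r(AG)\ge\ell^{-2}\sqrt{s\nu}.
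$$

The column space of $X$ is that of $U_j+E'$, where $E'=E(AG)^{-1}$. We have $\|U_j^\top E'\|\le1/2$ and $\|E'\|\le\ell^3\sqrt{n_j/s}$. Therefore

$$
\sigma_r(U_j^\top X)^2\ge\frac{1}{4(1+\|E'\|)^2}\ge\frac1{16}\min\Big\{1,\frac{s}{\ell^6n_j}\Big\}\ge\frac{f_j(2w_j)}{16}.\qquad∎
$$

### S.2.2 Proof of Lemma 2

If $|O|=1$, use Lemma 1. Otherwise split $O$ into

$$
O_1=\{i\in O:\ d_i>h\ell^4,\ f_i(h)=\sqrt{h/n_i}\},\qquad O_0=O\setminus O_1 .
$$

Put $q_i=\min(1,h/d_i)$ on $O_0$, so that $q_i\ge f_i(h)/\ell^4$ there. Put $q_i=f_i(w_i)/\ell^5$ on $e\setminus O$. With $\gamma^2=\prod_{i\in e\setminus O_1}q_i$, the hypothesis gives

$$
\gamma^2/\nu\ge\tfrac12\ell^7h\prod_{i\in O_1}\sqrt{n_i/h}.\tag{5}
$$

Consider any contraction $\mathcal A=\mathcal T_e\times_{i\notin O_1}X_i^\top$ with $\|X_i\|\le1$ and $\|\mathcal A\|_F\le C\gamma$. Treat the columns of the $X_i$ jointly as a channel index. By (5), Lemma 5 applies, with $l$ the largest mode of $O_1$ and $J=O_1\setminus\{l\}$.

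If $O_1$ is empty, create a mode $l$ with $n_l=d_l=\lceil h\ell^4\rceil$ and a constant unit factor. To do so, give each sample a uniform label in $[n_l]$ and multiply its contribution by $\sqrt{n_l}$. By Poisson thinning, the resulting slices are independent, with mean $\mathcal A/\sqrt{n_l}$ and entrywise variance at most $\nu$. So Lemma 5 applies with $J=\emptyset$.

*Case $O_0\ne\emptyset$.* Fix $j\in O_0$. For $i\in O_0$, let $X_i$ range over an $n^{-2}$-net of the $n_i\times r_i$ matrices with norm at most one and at most $R\lceil h\rceil$ nonzero rows. Every such matrix has $\|U_i^\top X_i\|^2\le Cq_i$. Let $z$ range over an $n^{-2}$-net of the unit sphere in $\mathbb R^{r_j}$.

Form $\mathcal A$ from these matrices and the calibrated probes, using $X_jz$ in mode $j$. Then

$$
\|\mathcal A\|_F^2\le C\gamma^2\|U_j^\top X_jz\|^2/q_j\le C\gamma^2.\tag{6}
$$

There are $n^{O(h)}$ choices, so Lemma 5(i) holds for all of them simultaneously. Select the tuple $(X_i)$ maximizing $\min_z\|\widehat K\|$.

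By Lemma 6, some tuple has $\sigma_{r_i}(U_i^\top X_i)^2\ge cq_i$ for all $i\in O_0$. For that tuple, Assumption 1 gives $\|\mathcal A\|_F^2\ge c\gamma^2$ for every $z$. By Lemma 5(i) and (ii), the same holds for the selected tuple with a smaller $c$. Now (6) gives $\sigma_{r_j}(U_j^\top X_j)^2\ge cq_j$. The net errors are negligible because $q_i\ge1/n$ on $O_0$. Thus $X_j$ has level $h$.

*Case $O_0=\emptyset$.* Form $\mathcal A$ from the calibrated probes and fix $j\in J$. Then $\|\mathcal A\|_F\le C\gamma$ and $\sigma_{r_j}(\mathcal M_j(\mathcal A))\ge c\gamma$.

We grow a subspace $V\subseteq\mathbb R^{n_j}$, starting from $\{0\}$, and write $\Pi_V$ for its projector. In each round, restrict every copy of mode $j$ to $V^\perp$. Take a top unit eigenvector $\psi$ of the resulting compression of $\widehat K$, and form the matrix $\rho$ of Lemma 5(iii). Stop if $V^\perp=\{0\}$.

Suppose $\sigma_{r_j}(\Pi_VU_j)<1/2$. Then some unit $v_j\in V^\perp$ has $\|U_j^\top v_j\|\ge1/2$. For the other $i\in J$, choose $v_i$ among the columns of $U_i$ so that $\|\mathcal A\times_{i\in J}v_i^\top\|_F^2\ge c\gamma^2$. Lemma 5(i) and (ii) imply $\langle\psi,K\psi\rangle\ge c\gamma^2$. Part (iii) then gives $\operatorname{tr}(U_j^\top\rho U_j)\ge c_1$ for a constant $c_1>0$.

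Add to $V$ the eigenvectors of $\rho$ with eigenvalue at least $c_1/(2R)$. They lie in $V^\perp$, and there are at most $2R/c_1$ of them. The remaining eigenvectors contribute at most $c_1/2$ to $\operatorname{tr}(U_j^\top\rho U_j)$. Hence $\|\Pi_VU_j\|_F^2$ increases by at least $c_1/2$.

This quantity never exceeds $R$. After $\lceil2R/c_1\rceil+1$ rounds we therefore have $\sigma_{r_j}(\Pi_VU_j)\ge1/2$, and an orthonormal basis of $V$ is the required probe. ∎

### S.2.3 Proof of Lemma 3

Condition on the sample locations. Any function of the finitely many binary responses is then a multilinear polynomial. Let $E_H$ be the event that all blocks in $\mathcal B(H)$ are zero, which has probability $2^{-|\mathcal B(H)|}$. Define

$$
\zeta=\sum_{H\text{ rooted},\ |H|\le\Delta}c_H\,\eta^Hy^H\,2^{|\mathcal B(H)|}\mathbf 1_{E_H}.
$$

Let $G$ be a set of at most $\Delta$ samples and $G_0$ its largest rooted subset. Independence of the blocks gives

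$$
\mathbb E[x_Sy^G]=\eta^Gc_{G_0}\,\mathbb E[x^{G\setminus G_0}].
$$

On $E_H$, every sample meeting $\mathcal B(H)$ has conditional mean zero. So $\mathbb E[y^Hy^G\mid E_H]$ vanishes unless no sample of $H\triangle G$ meets $\mathcal B(H)$. For rooted $H$, this happens exactly when $H=G_0$. That term contributes $\eta^Gc_{G_0}\mathbb E[x^{G\setminus G_0}]$ to $\mathbb E[\zeta y^G]$. Thus $\mathbb E[\zeta g]=\mathbb E[x_Sg]$ for every $g$ of degree $\Delta$.

Distinct terms of $\zeta$ are orthogonal, because on $E_H\cap E_{H'}$ all responses in $H\cup H'$ are independent unbiased signs. Averaging over the locations gives $\mathbb E\zeta^2=\sum_{h\le\Delta}Z_h$. The Cauchy–Schwarz inequality finishes the proof. ∎

### S.2.4 Proof of Lemma 4

Call a coordinate of a mode outside $F$ a *vertex*. If $c_H\ne0$, then:

- all coordinates used in modes of $F$ lie in their supports;
- every vertex of $H$ or $S$ lies in a block, and no two distinct ones share a block;
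- every vertex outside $S$ occurs in an even number of samples of $H$.

In that case each vertex of mode $j$ contributes $1/(2b_j^2)$ to $2^{|\mathcal B(H)|}c_H^2$. The contributions of the vertices of $S$ multiply to at most $\mathbb Ex_S^2$.

**Exploration.** Place the vertices of $S$ in a queue. When vertex $v$ is processed, list in uniformly random order the $t_v$ unlisted samples of $H$ that contain it. Call $v$ their *anchor*, and append their unseen vertices to the queue. Every sample is eventually listed. An exploration has probability $\prod_v1/t_v!$, so we may sum over explorations with this weight instead of summing over $H$.

Each occurrence of a vertex in a listed sample is an anchor, a *new* vertex, or another *old* vertex. The *pattern* of an exploration records the sequence $(t_v)$, the array of each sample, and these three types. There are at most $C^h$ patterns. Fix one arising from a nonzero term, and let $\mathsf a_j,\mathsf n_j,\mathsf o_j$ count the three types in mode $j$. Every new vertex occurs again, so

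$$
\mathsf a_j+\mathsf o_j\ge\mathsf n_j.\tag{7}
$$

**Weights.** Put $w=h\vee w^*$ and $g_j=d_jf_j(w_j)$. The expected number of ordered lists of distinct samples at prescribed cells is at most the product of their rates $p_e$. After summing over its coordinates in $F$, a sample of array $e$ anchored in mode $j$ has weight

$$
p_e\eta_e^2\prod_{i\in e\cap F}d_i=\frac{N_e}{\prod_{i\in e\setminus F}d_i}\le\frac{\delta w_j}{\prod_{i\in e\setminus F}g_i},
$$

by (4). A new vertex in mode $j$ has at most $d_jb_j$ positions, for total weight at most $d_j/(2b_j)\le d_j^2/n_j$. An old vertex has at most $2\min(h,d_j)$ choices. Anchors are determined by the pattern and the earlier choices.

The pattern therefore contributes at most $\delta^h\,\mathbb Ex_S^2\prod_{j\notin F}\Xi_j$, where

$$
\Xi_j=\Big(\prod_{v\text{ in mode }j}\frac1{t_v!}\Big)
\Big(\frac{w_j}{g_j}\Big)^{\mathsf a_j}
\Big(\frac{d_j^2}{n_jg_j}\Big)^{\mathsf n_j}
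\Big(\frac{2\min(h,d_j)}{g_j}\Big)^{\mathsf o_j}.
$$

If $w_j\le d_j$, then $g_j\ge w_j\ge h$ and $g_j^2\ge d_j^2w_j/n_j$. By (7),

$$
\Xi_j\le2^h(w_j/g_j)^{\mathsf a_j+\mathsf o_j-\mathsf n_j}\le2^h .
$$

If $w_j>d_j$, then $w_j=h$ because $j\notin F$, and $g_j=d_j$. At most $d_j$ vertices of mode $j$ occur, so

$$
\Xi_j\le2^h\prod_v\frac{(h/d_j)^{t_v}}{t_v!}\le2^h\exp(h).
$$

Summing over patterns proves the lemma. ∎

## S.3 Auxiliary Lemmas

We use three published facts.

**Fact 1** (Wedin, 1972). If $W$ has rank $r$, the projectors onto the top $r$ left singular spaces of $W$ and $W+E$ differ in norm by at most $2\|E\|/\sigma_r(W)$.

**Fact 2** (Edelman, 1988). An $r\times r$ standard Gaussian matrix has least singular value at most $x$ with probability at most $C_rx$.

**Fact 3** (Minsker, 2018). Let $K_v$ be independent symmetric $M\times M$ random matrices with $\|\sum_v\mathbb EK_v^2\|\le\sigma^2$. Apply $\phi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ spectrally. For $a>0$ and $\theta=a/\sigma^2$,

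$$
\mathbb P\Big(\Big\|\theta^{-1}\sum_v\phi(\theta K_v)-\sum_v\mathbb EK_v\Big\|\ge a\Big)\le2M\exp\Big(-\frac{a^2}{2\sigma^2}\Big).
$$

**Lemma 5.** Let $\mathcal A$ have modes $J\cup\{l\}$ and a channel index with $O(1)$ values. Suppose its mode-$i$ fibers lie in the span of $U_i$, and $\|\mathcal A\|_F\le C\gamma$. Suppose we have two independent unbiased estimates of $\mathcal A$. In each, the vectors of channel values at different cells are independent, and every entry has variance at most $\nu$. Assume $1\le h\le n_i\le n_l$ for $i\in J\cup\{l\}$, and

$$
d_l\ge h\ell^4,\qquad s:=\gamma^2/\nu\ge\ell^4h\prod_{i\in J\cup\{l\}}\sqrt{n_i/h}.
$$

Put $\bar h=\lceil h\rceil$. There are a symmetric operator $K$ on $\bigotimes_{i\in J}(\mathbb R^{n_i})^{\otimes\bar h}$ and a symmetric estimate $\widehat K$, computable in time $n^{O(h)}$, such that:

(i) $\|\widehat K-K\|\le\gamma^2/\ell$ with probability at least $1-\exp(-ch\ell^2)$.

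(ii) For unit vectors $v_i$ and $\psi=\bigotimes_iv_i^{\otimes\bar h}$, we have $\langle\psi,K\psi\rangle=\|\mathcal A\times_{i\in J}v_i^\top\|_F^2$. Moreover $R^{-k}\|\mathcal A\|_F^2\le\|K\|\le\|\mathcal A\|_F^2$.

(iii) For unit $\psi$ and $j\in J$, let $\Psi_a$ be the unfolding of $\psi$ along the $a$th copy of mode $j$. Put $\rho=\bar h^{-1}\sum_a\Psi_a\Psi_a^\top$, which has trace one. Then $\|K\psi\|\le\|\mathcal A\|_F^2\sqrt{\operatorname{tr}(U_j^\top\rho U_j)}$.

**Proof.** Put $\beta_i=1+n_i/\bar h$. Split $J=J_1\cup J_2$ by assigning each mode in turn to the side with the smaller product of the $\beta_i$. The two products $\beta_{(1)},\beta_{(2)}$ then differ by a factor of at most $\beta_l$. Hence

$$
\max(\beta_{(1)},\beta_{(2)})\le\sqrt{\beta_{(1)}\beta_{(2)}\beta_l}\le\frac{Cs}{h\ell^4}.\tag{8}
$$

For a square matrix $M$, let $\mathsf S(M)$ be the average over $a\le\bar h$ of $M$ acting on the $a$th tensor factor. Define a bilinear map by

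$$
\mathsf K\Big(\bigotimes_iy_i,\ \bigotimes_iy_i'\Big)=\bigotimes_{i\in J_1}\mathsf S(y_iy_i'^\top)\ \otimes\bigotimes_{i\in J_2}\mathsf S(y_i'y_i^\top).
$$

Then $\mathsf K(Y,Y')^\top=\mathsf K(Y',Y)$. Write $A_{vc},Y_{vc},Y'_{vc}$ for the slices of $\mathcal A$ and its two estimates at $v\in[n_l]$ and channel $c$. Set

$$
K_v=\tfrac12\sum_c\big(\mathsf K(Y_{vc},Y'_{vc})+\mathsf K(Y'_{vc},Y_{vc})\big),\qquad
K=\sum_v\mathbb EK_v=\sum_{v,c}\mathsf K(A_{vc},A_{vc}).
$$

The identity in (ii) follows by bilinearity. Choosing the $v_i$ among the columns of the $U_i$ gives the lower bound on $\|K\|$.

The operator $\mathsf K(A_{vc},A_{vc})$ is an average of operators, each acting on one copy of every mode through a matrix of Frobenius norm $\|A_{vc}\|_F^2$. That matrix is unchanged if its input in mode $j$ is first projected by $U_jU_j^\top$. This gives the upper bound in (ii) and, with Jensen's inequality, (iii).

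For (i), let $\mathcal X,\mathcal Y$ be orthonormal systems in $\mathbb R^{n_i}$. Then

$$
\Big\|\sum_{x\in\mathcal X,\,y\in\mathcal Y}\mathsf S(xy^\top)^\top\mathsf S(xy^\top)\Big\|\le1+|\mathcal X|/\bar h.\tag{9}
$$

To see this, expand both averages. A term acting twice on the same factor is $|\mathcal X|$ times a projector. A term acting on two different factors is the partial isometry $x\otimes y\mapsto y\otimes x$.

Put $a_v=\sum_c\|A_{vc}\|_F^2$. The second moment matrices of $Y_{vc}$ and $Y'_{vc}$ are at most $a_v\bigotimes_iU_iU_i^\top+\nu I$ in the semidefinite order. Since $\|\mathsf K(Y,Y')\psi\|^2$ is a nonnegative quadratic form in each argument, we may substitute this bound for both.

Expand each of its two summands in a product orthonormal basis and apply (9) mode by mode. The system $\mathcal X$ comes from the first argument on $J_1$ and from the second on $J_2$. Its size is at most $R$ for the signal summand and is $n_i$ for the noise summand. Thus

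$$
\|\mathbb EK_v^2\|\le C\big(a_v+\nu\beta_{(1)}\big)\big(a_v+\nu\beta_{(2)}\big).
$$

We have $\sum_va_v\le C\gamma^2$, and the row bound on $U_l$ gives $a_v\le C\gamma^2/d_l$. Using (8) and $n_l\le2h\beta_l$,

$$
\Big\|\sum_v\mathbb EK_v^2\Big\|\le C\gamma^4\Big(\frac1{d_l}+\frac{\beta_{(1)}+\beta_{(2)}}s+\frac{n_l\beta_{(1)}\beta_{(2)}}{s^2}\Big)\le\frac{C\gamma^4}{h\ell^4}.
$$

The $K_v$ are independent and have dimension at most $n^{k\bar h}$. Fact 3 with $a=\gamma^2/\ell$ defines $\widehat K$ and proves (i). ∎

**Lemma 6.** For $h\ge1$ there is an $n_i\times r_i$ matrix $X$ with at most $R\lceil h\rceil$ nonzero rows, $\|X\|\le1$, and $\sigma_{r_i}(U_i^\top X)^2\ge c\min(1,h/d_i)$.

**Proof.** Drop the index $i$. After at most $d/(2\mu^2)$ rows of $U$ are deleted, the remaining matrix $U'$ satisfies $U'^\top U'\succeq I/2$. Choose an $r\times r$ submatrix $V$ of $U'$ with maximal absolute determinant. By Cramer's rule, $U'=MV$ where $M$ has at most $d$ nonzero rows and entries in $[-1,1]$. So $V^\top V\succeq I/(2dr)$.

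Delete these $r$ rows and repeat, making $t=\min(\lceil h\rceil,\lceil d/(2\mu^2r)\rceil)$ selections in all. Let $\widetilde U$ keep the selected rows of $U$ and be zero elsewhere. Then $\widetilde U^\top\widetilde U\succeq tI/(2dr)$, and $X=\widetilde U(\widetilde U^\top\widetilde U)^{-1/2}$ has the required properties. ∎
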